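\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{Minimal time for the local exact controllability, by small oscillating fields, of a 1D Schr\"odinger equation with a polarizability term}
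\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
We study a Schr\"odinger equation on a bounded interval in which the control $u$ acts through a dipolar term $uQ_1$ and a polarizability term $u^2Q_2$. We assume that, for each $k\geq 2$, either $Q_1$ or $Q_2$ couples the ground state to the $k$-th level with strength at least $ck^{-3}$. We ask how long $Q_2$ takes to supply the couplings, possibly infinitely many, that $Q_1$ misses. Let $T_*$ be the supremum of the lengths of the intervals on which a trigonometric polynomial with the missed Bohr frequencies can be positive. This time is finite. We prove that local exact controllability around the ground state, up to a phase, in $H^s$ with $3<s<5$, by small and highly oscillating controls, holds for $T>T_*$ and fails for $T<T_*$. If all small controls are allowed, the minimal time is at most $T_*$, with equality when $Q_1=0$. It is exactly half a Bohr period when a single level $K\geq 3$ is missed and $Q_1$ is multiplied by a small enough positive constant. The proof relies on averaging at non resonant frequencies.
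\end{abstract}
\hrule

\section{Introduction}

\subsection{Main results}

Let $V,Q_1,Q_2\in C^\infty([0,1],\R)$ be a potential, a dipolar moment and a polarizability moment. We are interested in the control system
\begin{equation}
\label{syst}
\left\{
\begin{aligned}
&i\partial_t\psi=(-\partial_{xx}^2+V(x))\psi+u(t)Q_1(x)\psi+u(t)^2Q_2(x)\psi,\quad x\in(0,1),\\
&\psi(t,0)=\psi(t,1)=0,\qquad \psi(0,\cdot)=\psi^0.
\end{aligned}
\right.
\end{equation}
For $u\in L^2((0,T),\R)$ and $\psi^0$ in the unit sphere $S$ of $L^2((0,1),\C)$, it has a unique mild solution, which stays in $S$. We disregard global phases: $u$ \emph{steers $\psi^0$ to $\psi^1$} if $\psi(T)=c\psi^1$ with $|c|=1$.

Let $\lambda_1<\lambda_2<\dots$ be the Dirichlet eigenvalues of $-\partial_{xx}^2+V$ and let $\phi_k\in S$ be real eigenfunctions. We set $\phi:=\phi_1$, $\CC:=\{c\phi\,;\,|c|=1\}$ and
\[
\omega_k:=\lambda_k-\lambda_1,\qquad a_k:=\lag Q_1\phi,\phi_k\rag,\qquad b_k:=\lag Q_2\phi,\phi_k\rag .
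\]
The space $H^s_{(V)}$ is defined by the norm $(\sum_k k^{2s}|\lag\psi,\phi_k\rag|^2)^{1/2}$. The set of levels missed by the dipolar moment is
\[
J_0:=\{k\geq2\,;\,a_k=0\}.
\]

In \cite{M}, Morancey drives the state close to $\CC$ in large time when $J_0$ is finite, $b_k\neq0$ on $J_0$ and the spectrum is non resonant. His controls have the form $\alpha(t)+\beta(t)\sin(t/\eps)$ and produce the averaged potential
\begin{equation}
\label{pot_av}
\alpha Q_1+\Big(\alpha^2+\frac12\beta^2\Big)Q_2 .
\end{equation}
The oscillation thus provides a second control $\beta^2/2$, which has a sign. In the LaSalle argument of \cite{M} this sign is harmless, because a non zero trigonometric polynomial without constant term cannot remain nonnegative forever. It can, however, remain positive for some time. This suggests the following question: \emph{how long does the polarizability take to supply the missed couplings?} We study it for local exact controllability, under one assumption.

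\begin{hypo}
\label{hypo}
There exists $c_0>0$ such that $|a_k|+|b_k|\geq c_0k^{-3}$ for all $k\geq2$.
\end{hypo}

The set $J_0$ may be infinite and nothing is required of the spectrum. Let $\PP$ be the space of finite sums $p(t)=\re\sum_{k\in J_0}p_ke^{i\omega_kt}$ with $p_k\in\C$. We define
\begin{equation}
\label{def_T}
T_*:=\sup\big\{T\geq0\,;\,\text{some }p\in\PP\text{ is positive on }[0,T]\big\},
\end{equation}
with $T_*:=0$ if $J_0=\emptyset$. This time depends only on the missed frequencies.

\begin{prop}
\label{prop_T}
For every $K\in J_0$, $\displaystyle \frac{\pi}{\omega_K}\leq T_*\leq\sum_{k\in J_0}\frac{\pi}{\omega_k}<+\infty$.
\end{prop}

We say that $u\in L^2((0,T),\R)$ is \emph{$\rho$-oscillating} if
\begin{equation}
\label{def_osc}
\sup_{t\in[0,T]}\Big|\int_0^tu(\tau)\,\md\tau\Big|\leq\rho\,\|u\|_{L^2}.
\end{equation}
For a fixed smooth $\beta$, the control $\beta(t)\sin(t/\eps)$ is $O(\eps)$-oscillating. Every control is $\sqrt T$-oscillating. Our main theorem shows that $T_*$ is the minimal time for small oscillating controls.

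\begin{theo}
\label{theo_main}
Assume that Hypothesis \ref{hypo} holds.
\begin{enumerate}[i)]
\item Let $T>T_*$, $s\in(3,5)$ and $\rho>0$. There exist $\delta,C>0$ with the following property. If $\psi^0,\psi^1\in S\cap H^s_{(V)}$ satisfy
\[
D:=\dist_{H^s_{(V)}}(\psi^0,\CC)+\dist_{H^s_{(V)}}(\psi^1,\CC)<\delta,
\]
then $\psi^0$ is steered to $\psi^1$ in time $T$ by a continuous $\rho$-oscillating control such that $u(0)=u(T)=0$ and $\|u\|_{L^\infty}\leq C\sqrt D$.
\item Let $0<T<T_*$. There exist $\rho_0,\eta_0>0$, $K\in J_0$ and $\zeta\in\C$ of modulus one with the following property. If $\rho\|Q_1\|_{H^3}\leq\rho_0$, no $\rho$-oscillating control with $\|u\|_{L^2}\leq\eta_0$ steers $\phi$, in time $T$, to one of the states
\begin{equation}
\label{cibles}
\sqrt{1-r^2}\,\phi+r\zeta\phi_K,\qquad 0<r<1 .
\end{equation}
The constant $\rho_0$ depends on $Q_1$ only through the set $J_0$.
\end{enumerate}
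\end{theo}

\begin{rmq}
Consider a square well in a uniform field: $V=0$, $Q_1(x)=x-\frac12$ and $Q_2(x)=q(x-\frac12)^2$ with $q\neq0$. Then $J_0=\{3,5,7,\dots\}$. The quantity $8k/(\pi^2(k^2-1)^2)$ equals $|a_k|$ for even $k$ and $b_k/q$ for $k\in J_0$, so Hypothesis \ref{hypo} holds. Proposition \ref{prop_T} gives $\frac1{8\pi}\leq T_*\leq\frac1{4\pi}$. Hence local exact controllability holds in every time $T>\frac{1}{4\pi}$, however small $|q|$ is.
\end{rmq}

We now allow all small controls. Fix $s\in(3,5)$. The system is \emph{locally controllable in time $T$} if, for every $\eta>0$, there is $\delta>0$ such that $\psi^0$ can be steered to $\psi^1$ in time $T$ with $\|u\|_{L^\infty}\leq\eta$ whenever $D<\delta$. For $\kappa>0$, let $T_{\min}(\kappa)$ be the infimum of these times when $Q_1$ is replaced by $\kappa Q_1$. This replacement affects neither $J_0$ nor the validity of Hypothesis \ref{hypo}.

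\begin{theo}
\label{theo_min}
Assume that Hypothesis \ref{hypo} holds and that $J_0\neq\emptyset$. Then $0<T_{\min}(\kappa)\leq T_*$ for every $\kappa>0$. Moreover:
\begin{enumerate}[i)]
\item $T_{\min}(\kappa)\to T_*$ as $\kappa\to0$. In particular, $T_{\min}=T_*$ if $Q_1=0$.
\item Assume that, for some $K\in J_0$, every $\omega_k$ with $k\in J_0$ is an odd multiple of $\omega_K$, and that some $\omega_j$ is not an integer multiple of $\omega_K$. Then there exists $\kappa_0>0$ such that
\[
T_{\min}(\kappa)=T_*=\frac{\pi}{\lambda_K-\lambda_1},\qquad\forall\kappa\in(0,\kappa_0].
\]
\item If $J_0=\{K\}$ and $b_K\lag(Q_1')^2\phi,\phi_K\rag<0$, then $T_{\min}(\kappa)\to0$ as $\kappa\to+\infty$.
\end{enumerate}
\end{theo}

\begin{rmq}
When $J_0=\{K\}$, the assumptions of \textit{ii)} hold if $K\geq3$ (take $j=2$), and for every $K$ if $V=0$. They also hold for $V=0$ and the infinite set $J_0=\{k\,;\,k\equiv\pm2\bmod 6\}$, for which $T_*=\frac{1}{3\pi}$. Any prescribed $J_0$ is obtained with $Q_1=\sum_{k\notin J_0}2^{-k}\phi_k/\phi$. For $V=0$ and $Q_2(x)=\pm x^2$, Hypothesis \ref{hypo} holds whatever $Q_1$ is. Point \textit{iii)} explains the restriction on $\rho\|Q_1\|_{H^3}$ in Theorem \ref{theo_main}.
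\end{rmq}

\subsection{A review of previous results}

Oscillating feedback laws for polarizability systems were used in finite dimension by Coron, Grigoriu, Lefter and Turinici \cite{CGLT}. They were carried over to the Schr\"odinger equation in \cite{M}, where averaging is justified in $H^2$. Boussa\"id, Caponigro and Chambrion \cite{BCC} proved approximate controllability by geometric methods.

When $Q_2=0$ and $V=0$, Beauchard and Laurent \cite{BL} obtained local exact controllability in $H^3_{(0)}$, in any time, assuming $|a_k|\geq ck^{-3}$ for all $k\geq1$. The extension of this result to (\ref{syst}) is raised at the end of \cite{M}. Morancey and Nersesyan \cite{MN} proved it in $H^5_{(V)}$ under the same assumption on $Q_1$, so that $J_0=\emptyset$. They also proved global exact controllability in $H^6_{(V)}$ for arbitrary $Q_1$ and generic $Q_2$. For this they work around the constant field $u=2$, so the controls are not small, and the time is not estimated. These three results also control the global phase.

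Missed couplings have mostly been studied for $Q_2=0$. For the square well in a uniform field, Beauchard \cite{B} proved local controllability in large time, by the return method and a Nash--Moser argument. Coron \cite{Co} showed that a positive time is needed for the moving well. Beauchard and Morancey \cite{BMo} gave general conditions for a positive minimal time and took a first step towards its characterization. Formula (\ref{ipp}) below is their computation. Finitely many lost directions are recovered by higher order terms in \cite{BMo} and, in small time, by Bournissou \cite{Bo}, by Gherdaoui \cite{Gh}, and by Beauchard, Marbach and Perrin \cite{BMP}. Beauchard and Marbach \cite{BMa} constructed a parabolic system in which the quadratic term recovers infinitely many directions. We know of no earlier computation of a positive minimal time for the local exact controllability of a Schr\"odinger equation with a multiplicative control.

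Several of our tools come from elsewhere. The power series expansion is the method of Coron and Cr\'epeau \cite{CoCr}, and the rotation of lost directions was exploited by Cerpa and Cr\'epeau \cite{CeCr}. Controls oscillating in the gaps of the spectrum appear in \cite{BMP}. The link between nonnegative controls and sign changes of adjoint trajectories is classical in finite dimension \cite{SY,LTZ}. The upper bound in Proposition \ref{prop_T} is the one dimensional case of a bound of Kozma and Oravecz \cite{KO}, stated there for integer frequencies. Lemma \ref{lem_tronc} adapts classical arguments on $\Lambda(p)$ sets and on the squares, for which we refer to Rudin \cite{R}.

\subsection{Structure of this article}

In Section \ref{sect_av} we expand the solution to the second order and show that, for $T>T_*$, the averaged system reaches a dense set at this order. In Section \ref{sect_appro} we prove that the second order term can be averaged in $H^s_{(V)}$ along non resonant frequencies. Section \ref{sect_exact} turns density into exact controllability, at the price of an arbitrarily short extra time, and proves Theorem \ref{theo_main} \textit{i)}. Section \ref{sect_min} contains the proofs of Theorem \ref{theo_main} \textit{ii)} and Theorem \ref{theo_min}.

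\section{Study of the averaged system}
\label{sect_av}

Hypothesis \ref{hypo} is assumed from now on. We write $s=3+2\sigma$ with $\sigma\in(0,1)$. Up to a phase, we may replace the free Hamiltonian by $A:=-\partial_{xx}^2+V-\lambda_1$. Let $P$ be the orthogonal projection onto $\phi^\perp$ and let $Y:=PH^s_{(V)}$, seen as a real Hilbert space. The letter $I$ denotes a bounded open interval, functions in $C_c^\infty(I)$ are real valued, and $\hat u(\omega):=\int_\R u(t)e^{i\omega t}\md t$.

We use the asymptotics $\omega_k=\pi^2k^2+O(1)$ and $\phi_k=\pm\sqrt2\sin(k\pi\cdot)+O(1/k)$ (see \cite{PT}). As the eigenvalues are simple,
\begin{equation}
\label{gap}
|\omega_k-\omega_l|\geq c|k^2-l^2|,\qquad\forall k,l\geq1 .
\end{equation}
We also use three classical facts about maps between Banach spaces.
\begin{enumerate}
\item[(F1)] A bounded linear map $L$ is onto if, for every $y$ in a dense subspace, there is $x$ with $\|x\|\leq C\|y\|$ and $\|Lx-y\|\leq\frac12\|y\|$.
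\item[(F2)] Surjective linear maps form an open set for the operator norm.
\item[(F3)] If $\Phi$ is $C^1$ and $\md\Phi(x)$ is onto, the image of every neighbourhood of $x$ is a neighbourhood of $\Phi(x)$ (Graves \cite{Gr}).
\end{enumerate}

\subsection{Second order expansion}

In this subsection the constants depend on $I$ only through an upper bound for its length $|I|$. We start with the smoothing effect of \cite{BL}, keeping track of $|I|$.

Let $E:=H^3\cap H^1_0$. Multiplication by $Q_1$ or $Q_2$ is bounded on $E$. As $H^3_{(V)}=\{f\in E\,;\,f''(0)=f''(1)=0\}$, we have $E=H^3_{(V)}\oplus\C e_0\oplus\C e_1$ for two polynomials $e_0,e_1$. They satisfy $\lag e_j,\phi_k\rag=\omega_k^{-1}\lag Ae_j,\phi_k\rag=O(k^{-3})$, whence
\begin{equation}
\label{coef}
|\lag f,\phi_k\rag|\leq Ck^{-3}\|f\|_E,\qquad\forall f\in E .
\end{equation}
By (\ref{gap}), the entries of the Gram matrix of $(e^{i\omega_kt})_k$ in $L^2(I)$ are bounded by $\min(|I|,C|k-l|^{-2})$. Schur's test gives
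\begin{equation}
\label{bessel}
\sum_{k\geq1}\Big|\int_Ig(t)e^{i\omega_kt}\md t\Big|^2\leq C|I|^{1/2}\|g\|_{L^2(I)}^2 .
\end{equation}

We denote by $\|\cdot\|_2$ the norm of $L^2(\R)$ or $L^2(\R,E)$, and by $\|\cdot\|_\infty$ the norm of $C_b(\R,H^3_{(V)})$. With $\Delta_hf:=f(\cdot+h)-f$, we set
\[
[f]_p^2:=\int_\R\|\Delta_hf\|_p^2\,\frac{\md h}{|h|^{1+2\sigma}},\qquad p\in\{2,\infty\}.
\]
For scalar functions, $\|u\|_2+[u]_2$ is equivalent to the norm of $H^\sigma(\R)$, because
\begin{equation}
\label{homog}
\int_\R|e^{-ih\omega}-1|^2\frac{\md h}{|h|^{1+2\sigma}}=c_\sigma|\omega|^{2\sigma}.
\end{equation}
For $f\in L^2(\R,E)$ supported in $\overline I$, let
\[
\KK f(t):=-i\int_{-\infty}^te^{-i(t-\tau)A}f(\tau)\,\md\tau,\qquad \GG f:=-i\int_\R e^{i\tau A}Pf(\tau)\,\md\tau .
\]

\begin{lemme}
\label{lem_K}
The function $\KK f$ belongs to $C_b(\R,H^3_{(V)})$, and
\[
\|\KK f\|_\infty\leq C|I|^{1/4}\|f\|_2,\qquad [\KK f]_\infty+\|\GG f\|_Y\leq C|I|^{1/4}[f]_2 .
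\]
\end{lemme}

\begin{proof}
The component of $f$ in $H^3_{(V)}$ contributes at most $C|I|^{1/2}\|f\|_2$ to $\|\KK f\|_\infty$. The components along $e_0$ and $e_1$ are estimated by (\ref{coef}) and (\ref{bessel}). This proves the first bound and, applied to short subintervals, the continuity.

The operator $\KK$ commutes with $\Delta_h$, and $\Delta_hf$ is supported in two intervals of length $|I|$. This gives the bound on $[\KK f]_\infty$. For fixed $h$ and large $t$, we have $\Delta_h\KK f(t)=e^{-itA}(e^{-ihA}-1)\GG f$. Hence $\|\GG f\|_Y\leq C[\KK f]_\infty$ by (\ref{homog}).
\end{proof}

Let $\UU(I)$ be the space of real continuous functions in $H^\sigma(\R)$ supported in $\overline I$, with norm $\|u\|_\UU:=\|u\|_{L^\infty}+\|u\|_{H^\sigma}$. It is a Banach space on which the product is continuous. For $u\in\UU(I)$ and $\psi\in C_b(\R,H^3_{(V)})$, the identity $\Delta_h(u\psi)=(\Delta_hu)\psi(\cdot+h)+u\Delta_h\psi$ yields
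\begin{equation}
\label{produit}
[uQ_j\psi]_2\leq C\big([u]_2\|\psi\|_\infty+\|u\|_2[\psi]_\infty\big).
\end{equation}
We define
\begin{align*}
\Lambda_1w&:=\GG(wQ_1\phi)=-i\sum_{k\geq2}a_k\hat w(\omega_k)\phi_k,\\
\Lambda_2w&:=\GG(wQ_2\phi)=-i\sum_{k\geq2}b_k\hat w(\omega_k)\phi_k,\\
\Gamma(u,v)&:=\GG\big(uQ_1\KK(vQ_1\phi)\big),\\
B(u,v)&:=\Lambda_2(uv)+\tfrac12\Gamma(u,v)+\tfrac12\Gamma(v,u).
\end{align*}
By Lemma \ref{lem_K} and (\ref{produit}), these maps are continuous on $\UU(I)$ with values in $Y$, and
\begin{equation}
\label{est_Gamma}
\|\Gamma(u,v)\|_Y\leq C|I|^{1/2}\big([u]_2\|v\|_2+\|u\|_2[v]_2\big).
\end{equation}

The controls of the closed subspace
\[
N(I):=\{v\in\UU(I)\,;\,\hat v(\omega_k)=0,\ \forall k\geq1\}
\]
have no effect at the first order. They have zero mean, since $\omega_1=0$. If $v\in N(I)$, then $\KK(vQ_1\phi)$ vanishes outside $I$. Therefore
\begin{equation}
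\label{additif}
B(v,\tilde v)=0\quad\text{if }v\in N(I),\ \tilde v\in N(\tilde I)\text{ and }I\cap\tilde I=\emptyset .
\end{equation}
The second order term of the expansion is
\[
F(v,w):=B(v,v)+\Lambda_1w,\qquad(v,w)\in N(I)\times\UU(I).
\]

\begin{prop}
\label{prop_dvp}
Let $T>0$. For $(y,u)\in Y\times\UU(0,T)$, let $\psi$ be the solution with initial condition $\phi+y$ and control $u$. The map
\[
\Theta(y,u):=\frac{e^{iTA}P\psi(T)}{\lag\psi(T),\phi\rag}
\]
is $C^\infty$ from a neighbourhood of $(0,0)$ to $Y$. For $(z,v,w)\in Y\times N(0,T)\times\UU(0,T)$,
\begin{equation}
\label{dvp}
\Theta(\eta^2z,\eta v+\eta^2w)=\eta^2\big(z+F(v,w)\big)+O(\eta^3)\quad\text{as }\eta\to0 .
\end{equation}
\end{prop}

\begin{proof}
Let $X$ be the Banach space of the functions $\psi\in C_b(\R,H^3_{(V)})$ such that $[\psi]_\infty<\infty$, and let $W_u:=uQ_1+u^2Q_2$. Duhamel's formula reads
\[
\psi=e^{-itA}(\phi+y)+\KK(W_u\psi).
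\]
By (\ref{homog}), the first term is a continuous affine function of $y$ with values in $X$. By Lemma \ref{lem_K} and (\ref{produit}), $u\mapsto\KK W_u$ is a continuous polynomial map, vanishing at $0$, with values in the bounded operators on $X$. Hence $\psi\in X$ depends smoothly on $(y,u)$ near $(0,0)$. So do $\lag\psi(T),\phi\rag$ and $e^{iTA}P\psi(T)=y+\GG(W_u\psi)\in Y$.

For the data in (\ref{dvp}), we have $\psi=\phi+\eta\KK(vQ_1\phi)+O(\eta^2)$ in $X$. Thus $\lag\psi(T),\phi\rag=1+O(\eta)$ and $\GG(W_u\psi)=\eta\Lambda_1v+\eta^2F(v,w)+O(\eta^3)$, where $\Lambda_1v=0$.
\end{proof}

\subsection{Moment problems with bounded controls}

Let $\ell^2_\sigma$ be the space of complex sequences $d=(d_k)_{k\geq1}$ such that $d_1\in\R$ and $\|d\|_\sigma^2:=\sum_k k^{4\sigma}|d_k|^2<\infty$. Let $\mm(u):=(\hat u(\omega_k))_{k\geq1}$. Using (\ref{coef}), and then (\ref{bessel}) for $u$ and $\Delta_hu$, we get
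\begin{equation}
\label{est_m}
\|\Lambda_1u\|_Y+\|\Lambda_2u\|_Y\leq C\|\mm(u)\|_\sigma\leq C'\|u\|_{H^\sigma},\qquad\forall u\in\UU(I).
\end{equation}
To a finitely supported sequence $d$ we associate $f_d(t):=\re\sum_ld_le^{-i\omega_lt}$.

\begin{lemme}
\label{lem_HF}
Let $\chi\in C_c^\infty(I)$. As $n\to\infty$, uniformly for finitely supported $d$ such that $\|d\|_\sigma\leq1$ and $d_l=0$ for $l<n$,
\begin{gather*}
\Big\|\mm(\chi f_d)-\frac{\hat\chi(0)}2\,d\Big\|_\sigma=o(1),\\
\|\chi f_d\|_2=o(1),\qquad[\chi f_d]_2\leq C_0\|\chi\|_2+o(1),
\end{gather*}
where $C_0$ depends only on $V$ and $\sigma$.
\end{lemme}

\begin{proof}
We have
\[
2\,\widehat{\chi f_d}(\omega_k)=\sum_{l\geq n}\big(d_l\,\hat\chi(\omega_k-\omega_l)+\overline{d_l}\,\hat\chi(\omega_k+\omega_l)\big).
\]
By (\ref{gap}), all the values of $\hat\chi$ in this sum, except $\hat\chi(0)$, are $O((k+l)^{-m})$ for every $m$. So the first quantity is at most $C_\chi n^{-1}\|d\|_{\ell^2}$. Applying this bound to $\chi^2$, we obtain for large $n$
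\begin{equation}
\label{L2_HF}
\|\chi f_d\|_2^2=\re\sum_k\overline{d_k}\,\widehat{\chi^2f_d}(\omega_k)\leq\|\chi\|_2^2\|d\|_{\ell^2}^2 .
\end{equation}
The second claim follows, as $\|d\|_{\ell^2}\leq n^{-2\sigma}$.

Finally, $\Delta_h(\chi f_d)=\chi\Delta_hf_d+(\Delta_h\chi)f_d(\cdot+h)$. We apply (\ref{L2_HF}) to the sequence $((e^{-ih\omega_l}-1)d_l)_l$ and use (\ref{homog}). This shows that the first term contributes at most $C_0\|\chi\|_2$ to $[\chi f_d]_2$. By the dual form of (\ref{bessel}), the $L^2$ norm of the second term is at most $C_\chi\min(1,|h|)\|d\|_{\ell^2}$, so it contributes $o(1)$.
\end{proof}

For small $\sigma$, the functions $\chi f_d$ are not uniformly bounded. The arithmetic of the frequencies allows us to truncate them.

\begin{lemme}
\label{lem_tronc}
Let $\chi\in C_c^\infty(I)$ and $\delta>0$. There exists $C>0$ such that, for every finitely supported $d\in\ell^2_\sigma$, some $g\in C_c^\infty(I)$ satisfies
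\[
\|g-\chi f_d\|_{H^\sigma}\leq\delta\|d\|_\sigma,\qquad\|g\|_{L^\infty}\leq C\|d\|_\sigma .
\]
\end{lemme}

\begin{proof}
Assume $\|d\|_\sigma=1$. Let $\vartheta$ be a real Schwartz function, positive on $\overline I$, with compactly supported Fourier transform. For $j\geq0$, let $d^j$ be the restriction of $d$ to $2^j\leq l<2^{j+1}$ and let $f_j:=\vartheta f_{d^j}$. Notice that $\|d^j\|_{\ell^2}\leq2^{-2j\sigma}$.

We expand $\vartheta^2(\sum_ld^j_le^{-i\omega_lt})^2$ and group the pairs $(k,l)$ according to $m=k^2+l^2$. The spectrum of each group lies within a bounded distance of $\pi^2m$, so these spectra have bounded overlap. By the divisor bound, $m$ has $O(m^{\sigma/2})$ representations as a sum of two squares. Hence
\[
\|f_j\|_{L^4}^4\leq C\sum_m\Big(\sum_{k^2+l^2=m}|d^j_kd^j_l|\Big)^2\leq C2^{j\sigma}\|d^j\|_{\ell^2}^4\leq C2^{-7j\sigma}.
\]
For $M>0$, let $\tilde f_j$ be equal to $f_j$ where $|f_j|\leq M2^{-j\sigma}$ and to $0$ elsewhere. Then
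\[
\|f_j-\tilde f_j\|_2\leq M^{-1}2^{j\sigma}\|f_j\|_{L^4}^2\leq CM^{-1}2^{-5j\sigma/2}.
\]
The spectrum of $f_j$ lies in $[-R4^j,R4^j]$ for a fixed $R$. Let $\theta$ be a real Schwartz function whose Fourier transform is compactly supported and equals $1$ on $[-R,R]$. Set $\theta_j:=4^j\theta(4^j\cdot)$ and $g_j:=\theta_j*\tilde f_j$. As $\theta_j*f_j=f_j$,
\begin{gather*}
\|g_j-f_j\|_{H^\sigma}\leq C4^{j\sigma}\|f_j-\tilde f_j\|_2\leq CM^{-1}2^{-j\sigma/2},\\
\|g_j\|_{L^\infty}\leq CM2^{-j\sigma}.
\end{gather*}
Both bounds are summable in $j$. The finite sum $g:=(\chi/\vartheta)\sum_jg_j$ is suitable for $M$ large enough, independently of $d$.
\end{proof}

For $J\subset\{2,3,\dots\}$, let $\mu_J$ be the law of $\sum_{k\in J}\pm\frac{\pi}{2\omega_k}$ with independent uniform signs. This probability measure is supported in a centred closed interval of length $\sum_{k\in J}\pi/\omega_k$, and
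\begin{equation}
\label{mu}
\hat\mu_J(\omega)=\prod_{k\in J}\cos\Big(\frac{\pi\omega}{2\omega_k}\Big).
\end{equation}

\begin{lemme}
\label{lem_moments}
Every $d\in\ell^2_\sigma$ equals $\mm(w)$ for some $w\in\UU(I)$ with $\|w\|_\UU\leq C_I\|d\|_\sigma$. Every finitely supported $d\in\ell^2_\sigma$ equals $\mm(w)$ for some $w\in C_c^\infty(I)$.
\end{lemme}

\begin{proof}
We begin with the second claim. Let $J=\{k\geq n\}$, with $n$ so large that $d$ vanishes on $J$ and $L:=\sum_{k\in J}\pi/\omega_k<|I|$. By (\ref{mu}), $\hat\mu_J(\omega_k)$ is zero for $k\geq n$ and positive for $k<n$. By linear independence of the exponentials, there is a real test function $\chi$, supported in the open interval of length $|I|-L$ concentric with $I$, such that $\hat\chi(\omega_k)=d_k/\hat\mu_J(\omega_k)$ for $k<n$. We take $w:=\chi*\mu_J$.

For the first claim, fix $\chi\in C_c^\infty(I)$ with $\hat\chi(0)=2$. By Lemmas \ref{lem_HF} and \ref{lem_tronc} and by (\ref{est_m}), there is $n$ with the following property: for every finitely supported $d$ vanishing for $l<n$, some $g$ satisfies $\|g\|_\UU\leq C\|d\|_\sigma$ and $\|\mm(g)-d\|_\sigma\leq\frac12\|d\|_\sigma$. The finitely many remaining coordinates are given by the second claim. By (F1), $\mm:\UU(I)\to\ell^2_\sigma$ is onto, and the open mapping theorem gives the bound.
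\end{proof}

In particular, $N(I)\cap C_c^\infty(I)\neq\{0\}$. Indeed, it contains the difference of two disjointly supported test functions with moments $(1,0,0,\dots)$.

\subsection{Nonnegative controls}

\begin{proof}[Proof of Proposition \ref{prop_T}]
The space $\PP$ is invariant under translations. It contains $\cos(\omega_Kt)$, which gives the lower bound. By (\ref{mu}), every $p\in\PP$ has zero integral against $\mu_{J_0}$, so it cannot be positive on the support of this measure. This gives the upper bound.
\end{proof}

If the amplitudes in (\ref{pot_av}) are $\eta^2w$ and $\eta\beta$, the averaged system moves away from $\phi$ by $\eta^2(\Lambda_1w+\frac12\Lambda_2(\beta^2))$ at the leading order. These displacements are dense as soon as the time exceeds $T_*$.

\begin{prop}
\label{prop_dense}
Let $|I|>T_*$, $y\in Y$ and $r,M>0$. There exist $w,\beta\in C_c^\infty(I)$ such that
\[
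\Big\|\Lambda_1w+\frac12\Lambda_2(\beta^2)-y\Big\|_Y<r,\qquad\|\beta\|_2\geq M .
\]
\end{prop}

\begin{proof}
Let $I'\subset I$ be a compact interval of length larger than $T_*$. In $C(I',\R)$, the subspace $\PP$ does not meet the open convex cone of positive functions. By the Hahn--Banach theorem, some non zero nonnegative measure on $I'$ annihilates $\PP$. Mollifying it, we get $\nu_0\in C_c^\infty(I)$ such that
\[
\nu_0\geq0,\qquad\nu_0\neq0,\qquad\hat\nu_0(\omega_k)=0,\quad\forall k\in J_0 .
\]

We may assume that $y$ is a finite combination of eigenfunctions. As $b_k\neq0$ on $J_0$, Lemma \ref{lem_moments} provides a test function $\gamma$, supported in $\{\nu_0>0\}$, such that $\lag y-\Lambda_2\gamma,\phi_k\rag=0$ for all $k\in J_0$. For $m$ large, $\nu:=\gamma+m\nu_0$ is nonnegative and $\int\nu\geq M^2$. The vector $y-\Lambda_2\nu$ has no component on $J_0$. By Lemma \ref{lem_moments} again, it lies in the closure of $\Lambda_1C_c^\infty(I)$.

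It remains to take a square root. Let $\chi\in C_c^\infty(I)$ be equal to $1$ on the support of $\nu$, and let $\beta:=\chi\sqrt{2\nu+2\delta}$ with $\delta>0$. Then $\beta$ is smooth and $\frac12\beta^2=\nu+\delta\chi^2$. We conclude by taking $\delta$ small.
\end{proof}

\section{Approximation by non resonant averaging}
\label{sect_appro}

In $H^s_{(V)}$, the oscillating frequency cannot be chosen freely. If $1/\eps=\omega_k$, the $k$-th coefficient of $\Lambda_1(\beta\sin(\cdot/\eps))$ is $\frac12a_k(\hat\beta(0)+o(1))$. The norm of this vector in $Y$ can therefore grow like $k^{s-3}$. We avoid this by placing $1/\eps$ and $2/\eps$ in gaps of the spectrum.

\begin{lemme}
\label{lem_nr}
There exist $c>0$ and a sequence of values of $\eps$ tending to $0$ such that
\begin{equation}
\label{nr}
\Big|\omega_k\pm\frac j\eps\Big|\geq c\big(k+\eps^{-1/2}\big),\qquad\forall k\geq1,\ \forall j\in\{1,2\}.
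\end{equation}
\end{lemme}

\begin{proof}
For large $R$, the interval $[R,2R]$ contains $O(\sqrt R)$ of the numbers $\omega_k$ and $\omega_k/2$. So it contains a point $1/\eps$ at distance at least $c\sqrt R$ from all these numbers. This gives (\ref{nr}) when $\omega_k\leq8R$, since then $k\leq C\sqrt R$. When $\omega_k>8R$, the left-hand side is at least $\omega_k/2$.
\end{proof}

From now on, $\eps$ belongs to this sequence.

\begin{prop}
\label{prop_avg}
To each $\beta\in C_c^\infty(I)$ one can associate controls $v_\eps^\beta\in N(I)$ such that $\|v_\eps^\beta-\beta\sin(\cdot/\eps)\|_\UU=O(\eps^m)$ for every $m$. For all $\beta,\gamma\in C_c^\infty(I)$,
\[
\Big\|B(v_\eps^\beta,v_\eps^\gamma)-\frac12\Lambda_2(\beta\gamma)\Big\|_Y=O(\eps^{1/4}).
\]
\end{prop}

\begin{proof}
Let $\beta_\eps:=\beta\sin(\cdot/\eps)$ and $\gamma_\eps:=\gamma\sin(\cdot/\eps)$.

\emph{First step: correction of the moments.} By (\ref{nr}) and the rapid decay of $\hat\beta$, we have $\|\mm(\beta_\eps)\|_\sigma=O(\eps^m)$ for every $m$. We obtain $v_\eps^\beta$ by subtracting from $\beta_\eps$ the function with the same moments given by Lemma \ref{lem_moments}. As $\|\beta_\eps\|_\UU+\|\gamma_\eps\|_\UU=O(1/\eps)$, it is enough to prove the estimate for $B(\beta_\eps,\gamma_\eps)$.

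\emph{Second step: the polarizability term.} We have $\beta_\eps\gamma_\eps=\frac12\beta\gamma-\frac12\beta\gamma\cos(2\cdot/\eps)$. By (\ref{nr}) with $j=2$, the image under $\Lambda_2$ of the last term is $O(\eps^m)$ in $Y$ for every $m$.

\emph{Third step: the dipolar term.} We write $\KK(\gamma e^{\pm i\cdot/\eps}Q_1\phi)(t)=e^{\pm it/\eps}z_\pm(t)$, where
\[
z_\pm(t)=-i\sum_{l\geq1}a_l\phi_l\int_0^{+\infty}\gamma(t-\tau)e^{-i(\omega_l\pm1/\eps)\tau}\md\tau .
\]
Time derivatives of $z_\pm$ fall on $\gamma$. One integration by parts, (\ref{coef}) and (\ref{nr}) give, for every $m\geq0$,
\[
\|\partial_t^mz_\pm\|_\infty^2\leq C_m\sum_{l\geq1}(l+\eps^{-1/2})^{-2}\leq C_m\eps^{1/2}.
\]
For $k\geq2$, the coefficient $\lag\Gamma(\beta_\eps,\gamma_\eps),\phi_k\rag$ is a linear combination, with constant coefficients, of four integrals of the form
\[
\int_\R e^{i(\omega_k+j/\eps)t}\beta(t)\lag Q_1z_\pm(t),\phi_k\rag\,\md t,\qquad j\in\{-2,0,2\}.
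\]
In each case $|\omega_k+j/\eps|\geq ck$. After $m$ integrations by parts, these integrals are $O(\eps^{1/4}k^{-m})$. Hence $\|\Gamma(\beta_\eps,\gamma_\eps)\|_Y=O(\eps^{1/4})$, and the same holds for $\Gamma(\gamma_\eps,\beta_\eps)$.
\end{proof}

\section{Local exact controllability}
\label{sect_exact}

Propositions \ref{prop_dense} and \ref{prop_avg} show that $F$ has dense range when $|I|>T_*$. We now prove that $F$ is a submersion at some point, on any interval. By (\ref{additif}), the effects of controls supported in disjoint intervals add up, and this allows us to combine the two properties.

\subsection{A regular point in arbitrarily short time}

\begin{prop}
\label{prop_reg}
For every $I$, there exists $v_*\in N(I)$ such that the map
\[
\md F(v_*,0):(v,w)\in N(I)\times\UU(I)\mapsto2B(v_*,v)+\Lambda_1w\in Y
\]
is onto.
\end{prop}

\begin{proof}
Let $J_2:=\{k\geq2\,;\,|b_k|\geq\frac12c_0k^{-3}\}$. For the other indices $k\geq2$, we have $|a_k|\geq\frac12c_0k^{-3}$. Let $I_1,I_2$ be disjoint subintervals of $I$, the length of $I_1$ being chosen below. Let $u\in N(I_1)\cap C_c^\infty(I_1)$ satisfy $\|u\|_2=1$.

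\emph{First step: the high levels of $J_2$.} Let $y=\sum y_k\phi_k$ be a finite sum over indices $k\in J_2$ with $k\geq n$, such that $\|y\|_Y=1$. Set $d_k:=iy_k/b_k$ for these indices and $d_k:=0$ otherwise. Then $\|d\|_\sigma\leq2/c_0$. We apply Lemma \ref{lem_HF} to $u^2$, whose integral is $1$, and to $u$, whose integral is $0$. As $n\to\infty$, uniformly in $y$,
\[
\|2\Lambda_2(u^2f_d)-y\|_Y=o(1),\qquad\|\mm(uf_d)\|_\sigma=o(1).
\]
The same lemma and (\ref{est_Gamma}) give
\[
\|\Gamma(u,uf_d)+\Gamma(uf_d,u)\|_Y\leq C_1|I_1|^{1/2}+o(1),
\]
where $C_1$ depends neither on $I_1$ nor on $u$. We fix $I_1$ such that $C_1|I_1|^{1/2}\leq\frac14$, and then $u$. Thus
\[
\|2B(u,uf_d)-y\|_Y\leq\frac14+o(1).
\]

We now replace $uf_d$ by a uniformly bounded element of $N(I_1)$. Let $g$ be given by Lemma \ref{lem_tronc} with $\chi=u$. By (\ref{est_m}), $\|\mm(g)\|_\sigma\leq C\delta+o(1)$. We subtract from $g$ the function with the same moments given by Lemma \ref{lem_moments}. This yields $v\in N(I_1)$ such that
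\[
\|v-uf_d\|_{H^\sigma}\leq C\delta+o(1),\qquad\|v\|_\UU\leq C_\delta ,
\]
with constants independent of $y$ and of large $n$. As $u$ is smooth, $B(u,\cdot)$ is continuous for the $H^\sigma$ norm, by (\ref{est_Gamma}) and (\ref{est_m}). Fixing $\delta$ small and then $n$ large, we get $\|2B(u,v)-y\|_Y\leq\frac12$ for all these $y$.

\emph{Second step: the levels outside $J_2$.} By Lemma \ref{lem_moments}, every $y\in Y$ without component on $J_2$ equals $\Lambda_1w$ for some $w\in\UU(I)$ with $\|w\|_\UU\leq C\|y\|_Y$. Let $y^1,\dots,y^m$ be a basis over $\R$ of the complex span of $\{\phi_k\,;\,k\in J_2,\ k<n\}$. By the first step and (F1), the map
\begin{equation}
\label{surj}
(v,w,x)\in N(I_1)\times\UU(I)\times\R^m\mapsto2B(u,v)+\Lambda_1w+\sum_{j=1}^mx_jy^j\in Y
\end{equation}
is onto.

\emph{Third step: the low levels of $J_2$.} By Lemma \ref{lem_moments}, $y^j=\Lambda_2\gamma_j$ with $\gamma_j\in C_c^\infty(I_2)$. Let $\beta\in C_c^\infty(I_2)$ be equal to $1$ on the supports of the $\gamma_j$. Proposition \ref{prop_avg} shows that $2B(v_\eps^\beta,v_\eps^{\gamma_j})\to y^j$. By (F2), for small $\eps$, the map (\ref{surj}) remains onto when $y^j$ is replaced by $2B(v_\eps^\beta,v_\eps^{\gamma_j})$. Let $v_*:=u+v_\eps^\beta$. By (\ref{additif}), the modified map is
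\[
(v,w,x)\mapsto2B\Big(v_*,\,v+\sum_{j=1}^mx_jv_\eps^{\gamma_j}\Big)+\Lambda_1w ,
\]
and the proposition follows.
\end{proof}

\subsection{From density to exact controllability}

\begin{prop}
\label{prop_exact}
Let $0<T'<T$. Assume that $F\big(N(0,T')\times\UU(0,T')\big)$ is dense in $Y$. Then the conclusion of Theorem \ref{theo_main} i) holds in time $T$, except possibly for the oscillation property (\ref{def_osc}).
\end{prop}

\begin{proof}
\emph{First step: a regular zero of $F$.} Let $I:=(T',T)$, let $v_*$ be given by Proposition \ref{prop_reg} and let $y_*:=F(v_*,0)$. By (F2) and (F3), there is $r>0$ such that every point of the ball of radius $r$ around $y_*$ can be written $F(v_1,w_1)$, with
\begin{equation}
\label{v1}
(v_1,w_1)\in N(I)\times\UU(I),\qquad\|v_1-v_*\|_\UU\leq1,\qquad\md F(v_1,w_1)\text{ onto}.
\end{equation}
By assumption, there is $(v_0,w_0)\in N(0,T')\times\UU(0,T')$ such that
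\begin{equation}
\label{v0}
\|F(v_0,w_0)+y_*\|_Y<r .
\end{equation}
We choose $(v_1,w_1)$ as in (\ref{v1}) with $F(v_1,w_1)=-F(v_0,w_0)$, and we set $(\bar v,\bar w):=(v_0+v_1,w_0+w_1)$. By (\ref{additif}), $F(\bar v,\bar w)=0$, and $\md F(\bar v,\bar w)$ coincides with $\md F(v_1,w_1)$ on $N(I)\times\UU(I)$. Hence $\md F(\bar v,\bar w)$ is onto.

\emph{Second step: the nonlinear system.} By Proposition \ref{prop_dvp} and Taylor's formula with integral remainder in $\eta$, the map
\[
\tilde\Theta(\eta,z,v,w):=\eta^{-2}\,\Theta(\eta^2z,\eta v+\eta^2w)
\]
extends smoothly to a neighbourhood of $(0,0,\bar v,\bar w)$ in $\R\times Y\times N(0,T)\times\UU(0,T)$, with $\tilde\Theta(0,z,v,w)=z+F(v,w)$. The map $(\eta,z,v,w)\mapsto(\eta,z,\tilde\Theta)$ vanishes at $(0,0,\bar v,\bar w)$, and its differential there is onto. Let $\mathcal W$ be a bounded neighbourhood of $(\bar v,\bar w)$. By (F3), there is $r_1>0$ such that the equation $\tilde\Theta(\eta,z,v,w)=z'$ has a solution $(v,w)\in\mathcal W$ whenever $|\eta|$, $\|z\|_Y$ and $\|z'\|_Y$ are at most $r_1$.

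Let $\psi^0,\psi^1$ be as in Theorem \ref{theo_main}. If $D=0$, we take $u=0$. If $D>0$ is small, the vectors $y^j:=P\psi^j/\lag\psi^j,\phi\rag$ satisfy $\|y^j\|_Y\leq2D$. We solve the previous equation with
\[
\eta:=\sqrt{2D/r_1},\qquad z:=\eta^{-2}y^0,\qquad z':=\eta^{-2}e^{iTA}y^1 .
\]
The control $u:=\eta v+\eta^2w$ satisfies $\|u\|_\UU\leq C\sqrt D$ and $\Theta(y^0,u)=e^{iTA}y^1$. By linearity, the solution starting from $\psi^0$ is proportional to $\psi^1$ at time $T$. Both vectors belong to $S$, so $u$ steers $\psi^0$ to $\psi^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_main} i)]
Let $T'\in(T_*,T)$. By Propositions \ref{prop_dense} and \ref{prop_avg}, Proposition \ref{prop_exact} applies. It remains to ensure (\ref{def_osc}).

Once $v_*$ and $r$ are fixed, we can satisfy (\ref{v0}) with $v_0=v_\eps^\beta$ and $\|\beta\|_2\geq M$, where $M$ is arbitrary. For small $\eps$, we have $\|v_0\|_2\geq M/2$ and the primitive of $v_0$ is bounded by $1$. By (\ref{v1}), $\|v_1\|_{L^1}$ is bounded independently of $M$. So, for $M$ large,
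\[
\sup_{t\in[0,T]}\Big|\int_0^t\bar v(\tau)\,\md\tau\Big|<\rho\,\|\bar v\|_2 .
\]
This strict inequality persists for $u/\eta=v+\eta w$ if $\mathcal W$ and $\delta$ are small enough. Hence $u$ is $\rho$-oscillating.
\end{proof}

\section{Minimal time}
\label{sect_min}

\subsection{The obstruction}

Let $u\in L^2((0,T),\R)$ and $U(t):=\int_0^tu$. For $k\geq2$, we set
\begin{align*}
\Gamma_k(u)&:=\int_0^T\!\!\int_0^th_k(t,\tau)u(t)u(\tau)\,\md\tau\,\md t,\\
h_k(t,\tau)&:=-\sum_{l\geq1}a_l\lag Q_1\phi_k,\phi_l\rag e^{i(\omega_k-\omega_l)t+i\omega_l\tau}.
\end{align*}
For $u\in\UU(0,T)$, we have $\Gamma_k(u)=\lag\Gamma(u,u),\phi_k\rag$. By (\ref{coef}), the coefficients of the series are bounded by $C_k\|Q_1\|_{H^3}^2l^{-6}$. Hence $\|h_k\|_{C^2(\R^2)}\leq C_k\|Q_1\|_{H^3}^2$. The identity $[Q_1,[A,Q_1]]=2(Q_1')^2$ gives
\[
\sum_{l\geq1}\Big(\omega_l-\frac{\omega_k}2\Big)a_l\lag Q_1\phi_k,\phi_l\rag=\lag(Q_1')^2\phi,\phi_k\rag=:\alpha_k ,
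\]
that is, $\frac12(\partial_\tau h_k-\partial_th_k)(t,t)=-i\alpha_ke^{i\omega_kt}$. Integrating by parts in each variable, as in \cite{BMo}, we obtain
\begin{equation}
\label{ipp}
\begin{split}
\Gamma_k(u)={}&-i\alpha_k\int_0^Te^{i\omega_kt}U(t)^2\md t+\int_0^T\!\!\int_0^t\partial_t\partial_\tau h_k(t,\tau)U(t)U(\tau)\,\md\tau\,\md t\\
&+\frac12h_k(T,T)U(T)^2-U(T)\int_0^T\partial_\tau h_k(T,\tau)U(\tau)\,\md\tau .
\end{split}
\end{equation}
In particular, with a constant depending only on $V$, $k$ and $T$,
\begin{equation}
\label{borne_Gk}
|\Gamma_k(u)|\leq C\|Q_1\|_{H^3}^2\big(U(T)^2+\|U\|_{L^2(0,T)}^2\big).
\end{equation}

Let $\psi$ be the solution starting from $\phi$ and let $\xi_k:=e^{i\omega_kT}\lag\psi(T),\phi_k\rag$. The operators $Q_1$ and $Q_2$ are bounded on $L^2$. Iterating Duhamel's formula, we get for $\|u\|_2\leq1$
\begin{equation}
\label{dyson}
\begin{aligned}
\xi_1&=1+O(\|u\|_2),\\
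\xi_j&=-ia_j\hat u(\omega_j)+O(\|u\|_2^2),&&j\geq2,\\
\xi_k&=-ib_k\widehat{u^2}(\omega_k)+\Gamma_k(u)+O(\|u\|_2^3),&&k\in J_0 .
\end{aligned}
\end{equation}
To $p=\re\sum_k p_ke^{i\omega_kt}\in\PP$ we associate
\[
\LL:=\re\sum_k\frac{ip_k}{b_k}\,\xi_k\overline{\xi_1},
\]
which does not depend on the global phase of $\psi(T)$. By (\ref{borne_Gk}) and (\ref{dyson}),
\begin{equation}
\label{derive}
\LL\geq\int_0^Tp(t)u(t)^2\md t-C\|Q_1\|_{H^3}^2\big(U(T)^2+\|U\|_{L^2(0,T)}^2\big)-C'\|u\|_2^3 .
\end{equation}
Here $C$ depends only on $V$, $Q_2$, $T$ and $p$, whereas $C'$ may also depend on $Q_1$.

\begin{proof}[Proof of Theorem \ref{theo_main} ii)]
As $T<T_*$, some $p\in\PP$ satisfies $p\geq1$ on $[0,T]$. For a $\rho$-oscillating control, (\ref{derive}) gives
\[
\LL\geq\big(1-C(1+T)\rho^2\|Q_1\|_{H^3}^2-C'\|u\|_2\big)\|u\|_2^2 .
\]
We choose $\rho_0$ and $\eta_0\leq1$ such that $C(1+T)\rho_0^2\leq\frac12$ and $C'\eta_0\leq\frac12$. Then $\LL\geq0$ for the controls of the statement. Now choose $K$ such that $p_K\neq0$, and $\zeta$ such that $ip_Kb_K^{-1}e^{i\omega_KT}\zeta$ is a negative real number. If $u$ steered $\phi$ to one of the states (\ref{cibles}), we would have $\LL<0$.
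\end{proof}

\subsection{Arbitrary small controls}

\begin{proof}[Proof of Theorem \ref{theo_min}]
The bound $T_{\min}(\kappa)\leq T_*$ follows from Theorem \ref{theo_main} \textit{i)}.

\medskip
\emph{Positivity and proof of i).} Fix $T_1\in(0,T_*)$ and let $\rho_0$ be given by Theorem \ref{theo_main} \textit{ii)} for this time. It does not depend on $\kappa$. A control of duration $T\leq T_1$, preceded by the zero control during the time $T_1-T$, is $\sqrt T$-oscillating. As $\phi$ is stationary, the system is not locally controllable in any time $T\leq T_1$ such that $\kappa\sqrt T\|Q_1\|_{H^3}\leq\rho_0$. Thus $T_{\min}(\kappa)>0$ for every $\kappa$, and $T_{\min}(\kappa)\geq T_1$ for small $\kappa$.

\medskip
\emph{Proof of ii).} Every $p\in\PP$ satisfies $p(t+\pi/\omega_K)=-p(t)$. With Proposition \ref{prop_T}, this gives $T_*=\pi/\omega_K$. We work on $[0,T_*]$ with $p(t):=\sin(\omega_Kt)$. The index $j$ of the statement satisfies $j\geq2$, $a_j\neq0$ and $e^{i\omega_jT_*}\notin\R$. We claim that, for every $u\in L^2((0,T_*),\R)$,
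\begin{equation}
\label{poincare}
U(T_*)^2+\|U\|_{L^2(0,T_*)}^2\leq C\Big(\int_0^{T_*}pu^2\,\md t+|\hat u(\omega_j)|^2\Big).
\end{equation}
Let $\tilde U:=U-U(T_*/2)$. By the Cauchy--Schwarz inequality,
\[
\tilde U(t)^2\leq\Big|\int_{T_*/2}^t\frac{\md\tau}{p(\tau)}\Big|\int_0^{T_*}pu^2\,\md\tau .
\]
The first factor has only logarithmic singularities, so $\|\tilde U\|_{L^2(0,T_*)}^2\leq C\int pu^2$. Next,
\[
\tilde U(T_*)e^{i\omega_jT_*}-\tilde U(0)=\hat u(\omega_j)+i\omega_j\int_0^{T_*}\tilde U(t)e^{i\omega_jt}\md t .
\]
As $1$ and $e^{i\omega_jT_*}$ are independent over $\R$, this identity bounds both real numbers $\tilde U(0)$ and $\tilde U(T_*)$. Since $U=\tilde U-\tilde U(0)$, we get (\ref{poincare}).

Assume that the system is locally controllable in a time $T<T_*$. Let $I'\subset(0,T_*)$ be a compact interval of length $T$. The free evolution fixes $\phi$ and only rotates the coefficient of $\phi_K$. Hence there are arbitrarily small controls, supported in $I'$, for which $\psi(T_*)$ belongs to $\C\phi\oplus\C\phi_K$ and $\LL<0$. For these controls $\xi_j=0$, so $|\hat u(\omega_j)|\leq C_\kappa\|u\|_2^2$ by (\ref{dyson}). Then (\ref{derive}) and (\ref{poincare}) give
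\[
\LL\geq(1-C\kappa^2)\int_{I'}pu^2\,\md t-C_\kappa\|u\|_2^3,
\]
where $C$ depends neither on $\kappa$ nor on $T$. Let $\kappa_0>0$ satisfy $C\kappa_0^2\leq\frac12$. As $\min_{I'}p>0$, the right-hand side is nonnegative for $\kappa\leq\kappa_0$ and $u$ small enough. This is a contradiction.

\medskip
\emph{Proof of iii).} Let $0<T'<\pi/\omega_K$ and $t_0:=T'/2$. By Proposition \ref{prop_exact}, it is enough to prove that, for all large $\kappa$, the map $F$ on $(0,T')$ has dense range. Set
\[
\ell(y):=\frac{i}{b_K}e^{-i\omega_Kt_0}\lag y,\phi_K\rag .
\]
By Lemma \ref{lem_moments}, the range of $\Lambda_1$ is dense in $\ker\ell$. So we must show that the numbers $\ell(B(v,v))$, $v\in N(0,T')$, are dense in $\C$.

Let $\beta_+\in C_c^\infty(2T'/3,T')$ be non zero and let $\beta_-(t):=\beta_+(T'-t)$. The numbers
\[
z_\pm:=\ell\Big(\frac12\Lambda_2(\beta_\pm^2)\Big)=\frac12\int\beta_\pm(t)^2e^{i\omega_K(t-t_0)}\md t
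\]
are conjugate, with positive real part and non zero imaginary part.

Let $I_0\subset(T'/3,2T'/3)$ be an interval centred at $t_0$ and let $v_0\in N(I_0)$ be non zero. Its primitive $U$ is supported in $\overline{I_0}$. By (\ref{ipp}), for the dipolar moment $\kappa Q_1$,
\[
z_0:=\ell(B(v_0,v_0))=\int v_0(t)^2e^{i\omega_K(t-t_0)}\md t+\kappa^2\|U\|_2^2\Big(\frac{\alpha_K}{b_K}+O(|I_0|)\Big),
\]
where $\alpha_K$ is computed with $Q_1$ and the remainder is uniform in $\kappa$ and $v_0$. By assumption, $\alpha_K/b_K<0$. We fix $I_0$ short enough, and then $v_0$. For all large $\kappa$, the argument of $z_0$ is so close to $\pi$ that every complex number can be written $x_0z_0+x_+z_++x_-z_-$ with $x_0,x_\pm\geq0$. By (\ref{additif}) and Proposition \ref{prop_avg}, such a number is the limit, as $\eps\to0$, of $\ell(B(v,v))$ with
\[
v=\sqrt{x_-}\,v_\eps^{\beta_-}+\sqrt{x_0}\,v_0+\sqrt{x_+}\,v_\eps^{\beta_+}.
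\]
Hence $T_{\min}(\kappa)\leq T'$ for all large $\kappa$.
\end{proof}

\section{Conclusion, open problems and perspectives}

In one dimension, under Hypothesis \ref{hypo}, small oscillating fields control the state exactly near the ground state, up to a phase, however many couplings the dipolar moment misses. The sign of the averaged polarizability control is responsible for a waiting time, which is the solution $T_*$ of the extremal problem (\ref{def_T}).

We have not treated the critical time $T=T_*$. For controls that are small but not oscillating, we have computed the minimal time only in the cases of Theorem \ref{theo_min}. It would also be interesting to find the exact value of $T_*$ for the square well in a uniform field, where the missed frequencies are proportional to the triangular numbers.

The endpoint $s=3$, which is the regularity of \cite{BL}, is not covered. The proof of Lemma \ref{lem_tronc} absorbs the divisor bound by using $\sigma>0$. For $\sigma=0$, one meets Rudin's question on the $\Lambda(p)$ property of the squares \cite{R}.

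Finally, in higher dimension the series $\sum_k1/\omega_k$ diverges by Weyl's law, and the spectral gaps used in Lemma \ref{lem_nr} are no longer available. A different argument would be needed there.

\end{document}
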